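# When Can the Sample Average Be Beaten in Biased Stochastic Estimation? Exact Minimaxity and Its Failure in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences and similar simulation estimators have a tuning parameter $\delta$ that produces a bias of order $\delta^{q_1}$ and a noise of order $\delta^{-q_2}$. The conventional estimator averages runs at a single $\delta$. It is known that this estimator can be improved asymptotically at each fixed model. We ask whether it can be improved uniformly over all models with a given bias bound, allowing sequential choices of $\delta$ and arbitrary nonlinear estimators. For all $q_1,q_2$ and all sufficiently large dimensions, we prove that it cannot: the optimally tuned sample average is exactly minimax at every budget. In dimension one the answer depends on the orders. The sample average is exactly minimax when $q_2/q_1$ is small, but a three-stage procedure has a strictly smaller worst-case constant whenever $q_2>q_1$. The same construction shows that the optimally tuned forward difference is not minimax for derivative estimation.

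## 1. Introduction

We consider estimating $\theta\in\mathbb R^p$ from simulation runs
$$\hat\theta(\delta)=\theta+b(\delta)+\sigma\delta^{-q_2}\varepsilon,\qquad \|b(\delta)\|\le B\delta^{q_1},\tag{1}$$
where $\varepsilon$ is standardized noise and the user chooses $\delta>0$. Central finite differences have $(q_1,q_2)=(2,1)$, and forward differences have $(1,1)$. The usual practice is to average $n$ runs at the $\delta$ that best balances bias and variance.

Lam, Zhang and Zhang (2023) asked whether this average can be outperformed regardless of the unknown model. They constructed weighted estimators whose limiting ratio of mean square error (MSE) to that of the average is below 1 for every model with $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$. Their criterion lets $n\to\infty$ first and takes the worst case afterwards. The budget at which the improvement appears may therefore depend on the model.

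We take the worst case at the budget actually used. Our object is
$$R_n=\frac{\text{smallest worst-case MSE of any procedure using }n\text{ runs}}{\text{worst-case MSE of the optimally tuned sample average}}.\tag{2}$$
A procedure may randomize, choose each $\delta$ after seeing the earlier outputs, and combine the outputs in any way. Thus $R_n\le1$, with equality exactly when no uniform improvement exists. We obtain three results, under Gaussian noise.

1. **In high dimension the sample average cannot be improved.** For all $q_1,q_2>0$ there is $p_0$ such that $R_n=1$ for all $p\ge p_0$ and all $n\ge1$ (Theorem 3).
2. **In dimension one there are two regimes.** If $q_2/q_1$ is small, then $R_n=1$ for all $n$. If $q_2>q_1$, then $\limsup_nR_n<1$. For procedures that avoid an intermediate range of $\delta$, the transition is exactly at $q_2=q_1$ (Theorem 1).
3. **The forward difference is not minimax** among procedures that use noisy function evaluations (Theorem 2).

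For $q_2>q_1$, then, the natural estimator can be uniformly improved in dimension one but not in high dimension. Dimension plays the opposite role from the one it has in Stein's phenomenon.

Section 2 discusses earlier work, and Section 3 sets up the problem. Sections 4 and 5 present the scalar and multivariate results and the ideas behind them. Section 6 lists what remains open. The proofs are in the Appendices.

## 2. Related Literature

The optimal tuning of a sample average is classical (Fox and Glynn 1989, Zazanis and Suri 1993). The closest work to ours is Lam, Li and Zhang (2021). In one dimension they show that the central difference is exactly minimax among linear estimators. Among nonlinear estimators with design points fixed in advance, their bounds differ by a factor of about 8.6.

Li, Lam and Peng (2026) show that equal weights and a deterministic perturbation are asymptotically minimax among prescribed randomized and weighted schemes. They also match the oracle tuning by a pilot stage. That guarantee, like the one of Lam, Zhang and Zhang (2023), is a limit at each fixed model. Brown, Low and Zhao (1997) explain how far such limits can be from uniform statements.

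For a linear functional observed through a given Gaussian design, linear estimators are within a factor 1.25 of minimax (Donoho and Liu 1991, Donoho 1994). They can typically be improved (Sacks and Strawderman 1982), and in high-dimensional problems they may become minimax in the limit (Pinsker 1980). We are not aware of an earlier result that gives the exact minimax MSE in (1) over all sequential nonlinear procedures, or that uniformly improves on the optimally tuned average. The value of sequential sampling under noise is studied in other settings by Kadane, Wasilkowski and Woźniakowski (1988) and Plaskota (1996).

We borrow several tools. The improving estimator uses Stein's (1981) identity and resembles the second-order corrections of Levit (1980) and Bickel (1981) for a bounded normal mean. The lower bounds use the van Trees inequality (Gill and Levit 1995, Jupp 2010) in the orthogonality form of Weinstein and Weiss (1988). They also use a Hellinger change of measure that is standard for interactive experiments (Foster et al. 2021).

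## 3. Background and Problem Setting

**Assumption 1.** In (1), each run has a fresh noise vector $\varepsilon\sim N(0,I_p)$. The positive numbers $q_1,q_2,\sigma,B$ are known. The class $\mathcal M(B)$ consists of all $\theta\in\mathbb R^p$ and all measurable $b$ with $\|b(\delta)\|\le B\delta^{q_1}$ for every $\delta>0$.

Worst cases in (2) are over $\mathcal M(B)$. Requiring in addition an expansion of $b$ at zero would not change them. Indeed, $b$ can be replaced by an exact power on $(0,\delta')$, and a given procedure visits this interval with vanishing probability as $\delta'\to0$.

Put $\rho=q_2/q_1$. The average of $n$ runs at $\delta$ has worst-case MSE $B^2\delta^{2q_1}+p\sigma^2/(n\delta^{2q_2})$. The minimizer is $\delta^*=(\rho p\sigma^2/(B^2n))^{1/(2(q_1+q_2))}$, and the minimum is
$$\mathrm{MSE}^*_n=(1+\rho)\,\rho^{-\rho/(1+\rho)}B^{2\rho/(1+\rho)}\left(\frac{p\sigma^2}{n}\right)^{1/(1+\rho)}.\tag{3}$$
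This calculation uses only two moments. Hence each conclusion $R_n=1$ below remains true when the worst case also ranges over all centered noise with $E\|\varepsilon\|^2\le p$.

We call $s=(\delta/\delta^*)^{q_1}$ the *level* of a run, and measure outputs in units of $\sigma/(\sqrt n\,\delta^{*q_2})$. A run at level $s$ then returns
$$Y\sim N\big(m(s),\,ns^{-2\rho}I_p\big),\qquad \|m(s)-\theta\|\le\beta s,\qquad \beta^2=\rho p.\tag{4}$$
In these units the optimal average uses $s=1$ and has worst-case MSE $p(1+\rho)$. In particular, $R_n$ depends only on $n$, $p$ and $\rho$.

The hardest-subfamily method of Donoho and Liu (1991) rules out two routes to a uniform improvement.

**Proposition 1.**

1. *Every estimator $\sum_jw_j\hat\theta_j(\delta_j)$ with nonrandom $w_j,\delta_j$ has worst-case MSE at least $\mathrm{MSE}^*_n$.*
2. *For every $\delta>0$ and every procedure $\hat\theta_n$,*
$$\sup_{B>0}\ \sup_{\mathcal M(B)}\frac{E\|\hat\theta_n-\theta\|^2}{B^2\delta^{2q_1}+p\sigma^2/(n\delta^{2q_2})}\ge1.$$

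A uniform improvement must therefore go beyond prescribed weights, and it must use information about $B$. The question left is whether $R_n<1$.

## 4. Scalar Estimation

### 4.1. Two Regimes

**Theorem 1.** *Under Assumption 1 with $p=1$, the following hold.*

1. *If $q_2>q_1$, then $\limsup_nR_n<1$. For any $S\geq2$, this remains true when levels in $(1.02,S)$ are forbidden.*
2. *There is an absolute constant $\rho_0>0$ such that $R_n=1$ for all $n\ge1$ whenever $q_2/q_1\le\rho_0$.*
3. *If $q_2<q_1$, there is $S=S(\rho)<\infty$ such that, for every $n\ge1$, every procedure avoiding the levels in $(1.02,S)$ has worst-case MSE at least $\mathrm{MSE}^*_n$.*

Part 1 covers, for example, forward second differences, with orders $(1,2)$, and central third differences, with orders $(2,3)$. Part 2 covers runs formed from a fixed difference stencil of sufficiently high order.

The forward first difference lies on the boundary $q_1=q_2$. It is settled by using the fact that a run consists of two separate function evaluations.

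**Theorem 2.** *Consider all $f:[0,\infty)\to\mathbb R$ with $|f(x)-f(0)-f'(0)x|\le Bx^2$, evaluated with independent $N(0,\sigma_0^2)$ errors. There are absolute constants $c>0$ and $N_0$ such that, for every $N\ge N_0$, a three-stage procedure with at most $N$ evaluations satisfies*
$$\sup_fE\big(\hat\theta-f'(0)\big)^2\le(4-c)\frac{B\sigma_0}{\sqrt N}.$$

For even $N$, the optimally tuned forward difference has worst-case MSE exactly $4B\sigma_0/\sqrt N$, by (3).

### 4.2. A Three-Stage Estimator

Work in the units of (4). Choose $t\in(0,1)$, $\tau>0$, a smooth function $u$ and a large number $M$.

1. Spend a fraction $t$ of the budget at level 1, and let $X_1$ be the average.
2. Spend a small fraction $\epsilon$ on a *probe* $X_0$, a crude estimate whose bias is at most about $M$ and whose variance is about $\tau^2M^2$. Put $W=(X_1-X_0)/M$.
3. Spend the rest at level $s(W)=1+u(W)/((1-t)M^2)$, and let $X_2$ be the average.

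The estimator is
$$\hat\theta=tX_1+(1-t)X_2-u'(W)/M^3.\tag{5}$$
Its performance is governed by
$$\mathcal G(u,\tau)=\min_{|h|\le1}E\big[2u''(W_h)-2\rho(1+\rho)u(W_h)^2\big],\qquad W_h\sim N(h,\tau^2).$$

**Proposition 2.** *Suppose that $X_0$ is Gaussian and independent of $X_1$, and that as $M\to\infty$, uniformly over the models,*
$$|EX_0-\theta|\le M+O(1),\qquad \operatorname{Var}X_0=(\tau^2+o(1))M^2,\qquad M^4\epsilon\to\kappa<\infty.$$
*Let $u,u',u''$ grow at most exponentially, and suppose $\mathcal G(u,\tau)>\kappa$. Then there are a smooth cutoff of $u$, values of $t$ and $M$, and $c>0$ such that (5) has worst-case MSE at most $1+\rho-c$ for all large $n$.*

To see the mechanism, take $u$ convex. The last term of (5) shrinks toward the probe and lowers the variance by order $M^{-4}$. Taken alone, it also changes the squared bias by order $M^{-3}$, with a sign that the adversary controls.

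The sequential step removes this larger term. It correlates the first-stage noise with the last-stage bias, and the resulting covariance cancels the $M^{-3}$ term for either sign of the bias. The remaining gain of order $M^{-4}$ must pay for the probe, which costs order $M^{-2-2\rho}$. The two orders meet at $\rho=1$.

## 5. Multivariate Estimation

**Theorem 3.** *Under Assumption 1, for every $\rho>0$ there is $p_0(\rho)<\infty$ such that, for all $p\ge p_0(\rho)$ and all $n\ge1$,*
$$\inf_{\hat\theta_n}\ \sup_{\mathcal M(B)}E\|\hat\theta_n-\theta\|^2=\mathrm{MSE}^*_n.$$
*The infimum is over all sequential, randomized and nonlinear procedures.*

The obstacle to exactness is that a run at a very high level is almost noiseless. Such a run confines $\theta$ to a bounded set at almost no cost, and Theorem 1 shows that this can be exploited. An argument that loses a factor $1-o(1)$ as $p\to\infty$ does not exclude the same possibility here.

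We use priors under which $m(1)$ can move while all the remote means stay fixed. The bias at level 1 is tilted so as to offset exactly the information in those means. The bias bound breaks this construction only on rare events. A change of measure shows that a procedure cannot concentrate its runs on these events without first paying to find them.

It remains to block adjustments of the level near 1, such as the one in (5). A scalar bias of maximal size is determined by its sign. A vector bias of maximal size can also rotate as the level changes, and we choose the rotation to cancel the first-order benefit of every such adjustment.

## 6. Conclusion

Whether the optimally tuned sample average can be uniformly improved depends on both the dimension and the ratio $q_2/q_1$. In the regimes of Theorem 1(2) and Theorem 3, formula (3) is the exact minimax risk. In the regimes of Theorem 1(1) and Theorem 2, it is not even the asymptotic minimax risk.

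The classification is incomplete. We do not decide the scalar central-difference case with unrestricted levels, although Theorem 1(3) shows that any improvement must use intermediate ones. The scalar run model with $q_1=q_2$ and the dimensions $2\le p<p_0$ are also open. We have not optimized $p_0$ or $\rho_0$. The improvements we construct are fixed percentages but small ones, and we prove them only for Gaussian noise.

## Appendix A. Proofs for Section 3

All proofs use the units of (4). We write $b(s)=m(s)-\theta$, and $(s_i,Y_i)$ for the level and output of run $i$.

**Proof of Proposition 1.** Let $k(s)=(1-\rho s/(1+\rho))_+$ and $v=(1+\rho)^2/\rho$. Consider $m(s)=k(s)\theta$. Then
$$\|b(s)\|\le\frac{\rho\|\theta\|}{1+\rho}\,s,\qquad s^\rho k(s)\le\frac1{1+\rho}.$$

For part 1, take $\|\theta\|^2=pv$, so that (4) holds. Put $a=\sum_jw_jk(s_j)$. By Cauchy–Schwarz, each coordinate of the estimator has variance at least $(1+\rho)^2a^2$. The MSE is therefore at least $p[v(1-a)^2+(1+\rho)^2a^2]\ge p(1+\rho)$.

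For part 2, normalize by the given $\delta$ in place of $\delta^*$, and draw $\theta\sim N(0,vI_p)$. Under any sequential design, the posterior is Gaussian with precision at most $1/v+(1+\rho)^{-2}=1/(1+\rho)$ in each coordinate. So the Bayes risk is at least $p(1+\rho)$. The denominator can be taken to be $p+\rho^2\|\theta\|^2/(1+\rho)^2$, whose prior mean is also $p(1+\rho)$. ∎

## Appendix B. Proofs of the Improvements

**Proof of Proposition 2.** Put $c_t=\rho+\rho(2\rho+1)/(1-t)$, which tends to $2\rho(1+\rho)$ as $t\to0$. Multiply $u$ by a wide smooth cutoff and take $t$ small. By dominated convergence, we may then assume that $u$ has compact support and
$$\min_{|h|\le1}E[2u''(W_h)-c_tu(W_h)^2]>\kappa.\tag{6}$$

We first ignore the rounding of run counts. Let $h=EW$ and $v=\operatorname{Var}W$, so that $|h|\le1+o(1)$ and $v\to\tau^2$. Let $Z=t(X_1-EX_1)$. It has variance $t$ and covariance $1/M$ with $W$. Below, $u,u',u''$ are evaluated at $W$. Define
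$$H=tb(1)+(1-t)b(s(W)),\qquad \psi=E\Big[Z-\frac{u'}{M^3}\,\Big|\,W\Big]=\frac{W-h}{Mv}-\frac{u'}{M^3}.$$
The last-stage noise is conditionally centered, so
$$E(\hat\theta-\theta)^2=E\Big(Z-\frac{u'}{M^3}\Big)^2+\frac{(1-t)^2}{1-t-\epsilon}\,E\,s(W)^{-2\rho}+E[H^2+2H\psi].\tag{7}$$

By Stein's identity, the first term is $t-2M^{-4}Eu''+O(M^{-6})$. By Taylor expansion, the second is
$$1-t+\epsilon-\frac{2\rho Eu}{M^2}+\frac{\rho(2\rho+1)Eu^2}{(1-t)M^4}+o(M^{-4}).$$

For the third term, the bias bound gives
$$H^2+2H\psi\le\big(|tb(1)+\psi|+(1-t)\beta s(W)\big)^2-\psi^2.$$
With $h$ held fixed, the expectation of the right side is convex in $b(1)$. It is thus largest at $b(1)=\beta$ or $b(1)=-\beta$. At these values, and on the event $|\psi|\le t\beta$, the right side equals
$$\rho(1+u/M^2)^2\pm2\beta(1+u/M^2)\psi.$$
The complementary event requires $|W-h|\ge c'M$ for some $c'>0$, so its contribution is exponentially small. Stein's identity now gives the cancellation
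$$E[(1+u/M^2)\psi]=\frac{Eu'}{M^3}-\frac{Eu'}{M^3}-\frac{E[uu']}{M^5}=O(M^{-5}).$$

Adding the three terms, we obtain, uniformly over the models,
$$E(\hat\theta-\theta)^2\le1+\rho+\epsilon-M^{-4}E[2u''-c_tu^2]+o(M^{-4}).$$
By (6), this is uniformly below $1+\rho$ for a sufficiently large fixed $M$. The bounds on (7) are continuous in the budget fractions and in $(h,v)$. Rounding the run counts therefore changes them by $o(1)$ as $n\to\infty$. ∎

**Proof of Theorem 1, part 1.** Let $X_0$ be the average of fresh runs at level $M/\beta$, using the fraction $\epsilon=\beta^{2\rho}M^{-2-2\rho}$. Its bias is at most $M$ and its variance is $M^2$. Thus $\tau=1$, and $\kappa=0$ because $\rho>1$.

For $u(w)=\gamma w^2$ we have $\mathcal G(u,1)=4\gamma-20\rho(1+\rho)\gamma^2$, which is positive for small $\gamma>0$. Proposition 2 applies. The levels used are $1$, $M/\beta$ and $1+O(M^{-2})$, and these avoid $(1.02,S)$ for large $M$. ∎

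**Proof of Theorem 2.** Let $n=\lfloor N/2\rfloor$. A forward-difference run uses two evaluations and satisfies (1) with $q_1=q_2=1$ and $\sigma^2=2\sigma_0^2$. After rescaling, $\delta^*=\beta=\rho=1$ and each evaluation has variance $n/2$.

Let $F_0,F_1$ be the first-stage averages of the evaluations at 0 and 1, so that $X_1=F_1-F_0$. Take $\epsilon=2M^{-4}$, let $F_M$ be the average of $2n\epsilon$ evaluations at $M$, and put
$$X_0=\frac{F_M-(F_0+F_1)/2}{M-1/2}.$$
Since $F_0$ and $F_1$ have equal variances, $X_0$ is independent of $X_1$. Moreover,
$$|EX_0-\theta|\le\frac{M^2+1/2}{M-1/2},\qquad \operatorname{Var}X_0=\frac{M^4/8+1/(4t)}{(M-1/2)^2}.$$
So the probe has $\tau^2=1/8$ and $\kappa=2$.

Take $u(w)=0.4e^{-1/4}\cosh(2w)-0.6$, and write $y=\cosh(2h)$. Then
$$Eu''(W_h)=1.6y,\qquad Eu(W_h)^2=0.16\big(e^{1/2}y^2-\sinh\tfrac12\big)-0.48y+0.36.$$
It follows that
$$E[2u''(W_h)-4u(W_h)^2]\ge5.12y-1.06y^2-1.11.$$
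For $|h|\le1$ we have $1\le y\le3.77$. The last quadratic is concave and exceeds $2.9$ at both endpoints. Hence $\mathcal G(u,\tau)>2.9>\kappa$, and Proposition 2 completes the proof. ∎

## Appendix C. Tools for the Lower Bounds

Fix a procedure, and let $\mathcal D$ denote its data, including its internal randomness. By the chain rule, the Kullback–Leibler divergence between the laws of $\mathcal D$ under mean functions $m$ and $m'$ is
$$\mathrm{KL}(P_m\|P_{m'})=\frac1{2n}E_m\sum_is_i^{2\rho}\|m(s_i)-m'(s_i)\|^2.\tag{8}$$

**Lemma 1.** *Let $k$ be the divergence between two laws $P,P'$, in either order.*

1. *If $0\le F\le1$, then $EF\le2E'F+2k$.*
2. *For square-integrable $F$, $|EF-E'F|^2\le2k(EF^2+E'F^2)$.*

*Proof.* The densities satisfy $\int(\sqrt f-\sqrt{f'})^2\le k$. For part 1, use $f\le2f'+2(\sqrt f-\sqrt{f'})^2$. For part 2, factor $f-f'$ as a difference of squares and apply Cauchy–Schwarz. ∎

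### C.1. The Prior at Remote Levels

Let $\mu\in\mathbb R^p$ have a centered product cosine-squared density $\pi$ on a cube. Its information $J=E\|\nabla\log\pi(\mu)\|^2$ tends to zero as the cube grows.

Fix $S\ge2$ and a summable positive sequence $(\lambda_j)_{j\ge0}$. Put
$$S_j=2^jS,\qquad a_j=\beta S_j/2,\qquad k_j=2a_j^2S_{j+1}^{2\rho}.$$
Let $\xi_0,\xi_1,\ldots$ be independent of each other and of $\mu$, with densities
$$f_j(\xi)\propto\exp\Big(-\sqrt{p^2+\lambda_j^2\|\xi\|^2}\Big).$$
Write $g_j=\nabla\log f_j(\xi_j)$ and $g=\sum_jg_j$. Then
$$\|g_j\|\le\lambda_j,\qquad \|\nabla^2\log f_j\|_{\rm op}\le\lambda_j^2/p,\qquad P(\|\xi_j\|>a_j)\le e^{2p-\lambda_ja_j/2}.\tag{9}$$
For the last bound, the density of $\lambda_j\|\xi_j\|$ is at most $e^p$ times the Gamma$(p)$ density, whose moment generating function at $1/2$ equals $2^p$.

Both priors below have $\|\theta-\mu\|=\beta$ and
$$m(s)=\mu-\mathrm{cl}_j(\xi_j)\qquad\text{for }S_j\le s<S_{j+1},\tag{10}$$
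where $\mathrm{cl}_j$ is the projection onto the centered ball of radius $a_j$. This respects (4), because $\beta+a_j\le\beta S_j$.

### C.2. An Information Inequality

We use vector fields $v_1,\ldots,v_p$ on the parameter space. The field $v_k$ moves $\mu$ and every $\xi_j$ with the same velocity $e_k$. It may also move further variables on a compact manifold, and it leaves discrete variables fixed.

Let $Dm(s)$ be the matrix with columns $v_km(s)$. Let $G_0$ be the vector of divergences of the $v_k$ with respect to the prior, and put
$$Z=\frac1n\sum_is_i^{2\rho}Dm(s_i)^\top(Y_i-m(s_i)).$$
Given the parameters, $Z$ is a sum of martingale differences. It is therefore conditionally centered, and
$$E\|Z\|^2=\frac1nE\sum_is_i^{2\rho}\|Dm(s_i)\|_F^2.\tag{11}$$
This is finite in both applications, and we have
$$E[G_0+Z\mid\mathcal D]=0.\tag{12}$$

To justify (12), use the coordinates $c_j=\mu-\xi_j$, which the fields leave fixed. Relative to $d\mu\otimes\bigotimes_jf_j(-c_j)\,dc_j$, the pair $(\mu,(c_j)_j)$ has density
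$$\pi(\mu)\prod_j\frac{f_j(\mu-c_j)}{f_j(-c_j)}.$$
By (9), the product and its logarithmic gradient $g$ converge uniformly on the cube. For fixed data and $(c_j)_j$, the prior density times the likelihood is Lipschitz and compactly supported in the finitely many moving variables. The design probabilities do not involve these variables. The divergence theorem and Fubini's theorem give (12).

Finally, if $G$ is square-integrable and $E[G\mid\mathcal D]=0$, then expanding $E\|\hat\theta-\theta-G\|^2\ge0$ gives
$$E\|\hat\theta-\theta\|^2\ge-2E[\theta^\top G]-E\|G\|^2.\tag{13}$$

### C.3. The Information in Remote Runs

In (10), $Dm(s)=0$ when $\|\xi_j\|<a_j$, and otherwise $\|Dm(s)\|_F^2\le p$ almost everywhere. Let $\varphi$ be the fraction of runs in a fixed set of levels $\mathcal L\supseteq[S,\infty)$. The remote runs then contribute to (11) at most
$$I_{\rm rem}=p\sum_jS_{j+1}^{2\rho}\,E\big[\varphi\,\mathbf 1\{\|\xi_j\|>a_j\}\big].$$

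**Lemma 2.** *Suppose each $\xi_j$ is independent of the other variables generating the prior. Suppose also that changing $\xi_j$ alone changes $m(s)$ only for $s\in\mathcal L\cap(0,S_{j+1})$, and there by at most $2a_j$. Then $I_{\rm rem}\le p\epsilon_1E\varphi$, where*
$$\epsilon_1=\sum_jS_{j+1}^{2\rho}(2+2k_j)\,e^{2p-\lambda_ja_j/2}.$$

*Proof.* Fix the other variables and consider two values $x,x'$ of $\xi_j$. By (8), $\mathrm{KL}(P_{x'}\|P_x)\le k_jE_{x'}\varphi$. Lemma 1 gives $E_x\varphi\le(2+2k_j)E_{x'}\varphi$. Average over $x'\sim f_j$, integrate over $\|x\|>a_j$, and use (9). ∎

The bound is proportional to $E\varphi$, however small that is. This is what allows an exact conclusion.

## Appendix D. Proof of Theorem 1, Parts 2 and 3

Let $p=1$ and $\rho<1$. Here $K$ denotes absolute constants. We choose the parameters as follows.

- For part 2, $L=\rho^{-1/4}$ and $S=\rho^{-10}$, with $\rho$ small.
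- For part 3, $L=1/50$ and $S$ is large.

In both cases put $\lambda_j=S_j^{-(3+\rho)/4}$ and
$$\epsilon_2=\epsilon_1+\sum_j\big(\lambda_j/\beta+\lambda_j^2/\rho+\lambda_j^2\sqrt{k_j}\big).$$
We have $\lambda_j^2\sqrt{k_j}\le KS_j^{-(1-\rho)/2}$ and $\lambda_ja_j=\beta S_j^{(1-\rho)/4}/2$. Hence $\epsilon_2=O(\rho^4)$ in part 2, and $\epsilon_2\to0$ as $S\to\infty$ in part 3. Call an allowed level below $S$ *near*. In both cases, near levels satisfy $s^{2\rho}\le2$.

**Step 1: the prior.** Write $x=(\mu,(\xi_j)_j)$. Given $x$, draw a sign $\zeta=\pm1$ with mean $T_0=g/\beta$. This is possible since $|T_0|\le\epsilon_2$. Set
$$\theta=\mu-\beta\zeta,\qquad m(s)=\mu+\beta\zeta\chi(s)\quad(s<S),\qquad \chi(s)=\min(s-1,L),$$
and use (10) for $s\ge S$. Since $0<1+\chi(s)\le s$, condition (4) holds.

Let $\varphi$ be the fraction of runs with $s_i\ge S$. Summing over the near runs, define
$$A=\frac1n\sum s_i^{2\rho},\qquad C=\frac1n\sum s_i^{2\rho}\chi(s_i),\qquad Q=\frac1n\sum s_i^{2\rho}\chi(s_i)^2.$$
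Then $C\le2L$ and $C^2\le2Q$.

Let $E_0$ refer to the same model with $\zeta$ symmetric and independent of $x$. Our prior has density $1+\zeta T_0\in[1/2,3/2]$ relative to that one. Lemma 2 applies under $E_0$, so for the field that moves only $x$,
$$EZ^2\le EA+3\epsilon_2E\varphi.\tag{14}$$

**Step 2: reduction to a second moment.** Put
$$g'=\sum_j(\log f_j)''(\xi_j),\qquad T=E[\zeta\mid x,\mathcal D],\qquad \Delta=T-T_0.$$
Differentiating the prior density gives
$$G_0=\frac{\pi'}{\pi}+g+\frac{g'(\zeta-T_0)}{\beta(1-T_0^2)}.$$
Let $G=E[G_0+Z\mid x,\mathcal D]+\beta(\zeta-T)$. By (12), $E[G\mid\mathcal D]=0$. Since $g=\beta T_0$, we can write $G=\pi'/\pi+\beta\zeta+V$, where
$$V=E[Z\mid x,\mathcal D]-\tilde\beta\Delta,\qquad \tilde\beta=\beta-\frac{g'}{\beta(1-T_0^2)}.$$
Here $|\tilde\beta/\beta-1|\le2\epsilon_2$ and $E[V\mid x]=0$. As $\zeta$ is independent of $\mu$,
$$-E[\theta G]=1+\rho+\beta E[\zeta V],\qquad EG^2=J+\rho+2\beta E[\zeta V]+EV^2.$$
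By (13),
$$E(\hat\theta-\theta)^2\ge2+\rho-J-EV^2.\tag{15}$$
It suffices to prove $EV^2\le1$.

**Step 3: expansion.** Given $(x,\mathcal D)$, the variable $Z$ depends on $\zeta$ only through the term $-\beta\zeta C$. Also $E[Z\mid x,\zeta]=0$. Therefore
$$E[\tilde\beta\Delta Z]=E[\tilde\beta(T-\zeta)Z]=E[\beta\tilde\beta C(1-T^2)].$$
Now use Jensen's inequality and the identities
$$1-T^2=1-T_0^2-2T_0\Delta-\Delta^2,\qquad \beta\tilde\beta(1-T_0^2)=\rho-g^2-g'.$$
They give
$$EV^2\le EZ^2-2\rho EC+2E[C(g^2+g')]+E\big[2\beta\tilde\beta C(2T_0\Delta+\Delta^2)+\tilde\beta^2\Delta^2\big].\tag{16}$$

Let $\ell=\operatorname{artanh}T-\operatorname{artanh}T_0$, which is half the log-likelihood ratio of $\zeta=1$ to $\zeta=-1$. By (8), $E[\zeta\ell\mid x,\zeta]=\rho E[Q\mid x,\zeta]$. Since $\operatorname{artanh}$ has derivative at least 1,
$$E\Delta^2\le E[\Delta\ell]=E[(1-\zeta T_0)\zeta\ell]\le(1+\epsilon_2)\rho EQ.$$
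Together with $C\le2L$, $C^2\le2Q$ and Cauchy–Schwarz, this bounds the last expectation in (16), for small $\epsilon_2$, by
$$\big(\rho^2(1+5L)+K\epsilon_2\big)EQ.\tag{17}$$

**Step 4: dependence of the design on remote runs.** Write $g^2+g'=\sum_jF_j$, where
$$F_j=\frac{f_j''}{f_j}(\xi_j)+2g_j\sum_{i>j}g_i.$$
Then $|F_j|\le K\lambda_j^2$. Under $E_0$, $F_j$ has mean zero in $\xi_j$ given all the other parameters.

In $E_0[CF_j]$ we may therefore subtract from the conditional mean of $C$ its value when $\xi_j$ is independently resampled. Lemma 1(2), (8) and Cauchy–Schwarz then yield
$$|E_0[CF_j]|\le K\lambda_j^2\,(k_jE_0\varphi)^{1/2}(E_0C^2)^{1/2}.$$
Similarly, $\zeta T_0(g^2+g')$ has mean zero in $\zeta$ under $E_0$ and is bounded by $K\epsilon_2$. Resampling $\zeta$ has expected divergence at most $2\rho E_0Q$. Hence
$$|E_0[C\zeta T_0(g^2+g')]|\le K\epsilon_2E_0Q.$$
Summing these bounds and returning to $E$, we obtain
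$$|E[C(g^2+g')]|\le K\epsilon_2(EQ+E\varphi).\tag{18}$$

**Step 5: conclusion.** Combining (14) with (16)–(18), and writing $\chi_i=\chi(s_i)$,
$$EV^2\le\frac1nE\sum_{\rm near}\Big[s_i^{2\rho}(1-\rho\chi_i)^2+(10\rho^2L+K\epsilon_2)\chi_i^2\Big]+K\epsilon_2E\varphi.\tag{19}$$

Put $L_1=\max(L,1)$. Every near level satisfies $\chi-\log s\ge\chi^2/(4L_1)$. For $s\le1+L$, this follows from $y-\log(1+y)\ge y^2/(2(1+y_+))$. Larger near levels occur only in part 2, where $\log S\le L/2$ for small $\rho$. Consequently,
$$s^{2\rho}(1-\rho\chi)^2\le e^{-2\rho(\chi-\log s)}\le1-\frac{\rho\chi^2}{4L_1}.$$

Our parameter choices give $10\rho^2L+K\epsilon_2\le\rho/(4L_1)$ and $K\epsilon_2\le1$, for small $\rho$ in part 2 and for large $S$ in part 3. Each bracket in (19) is then at most 1, so $EV^2\le E(1-\varphi)+E\varphi=1$.

The worst-case MSE is at least the Bayes risk. Letting $J\to0$ in (15) shows that it is at least $1+\rho$. ∎

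## Appendix E. Proof of Theorem 3

Fix $\rho>0$. Here $c$ and $K$ are positive constants depending only on $\rho$, and limits are as $p\to\infty$. Put
$$\eta=p^{-1/(1+\rho)},\qquad r=\beta\sqrt\eta,\qquad \beta'=\frac{\beta}{\sqrt{1-\eta}},\qquad S=\frac{192}{\rho\sqrt\eta},\qquad \lambda_j=\frac r{16}2^{-j/2}.$$
Then $\|g\|\le r/4$ and $\lambda_ja_j/2=3p\,2^{j/2}$. It follows that
$$\epsilon_1\to0,\qquad S^{2\rho}=o(p),\qquad r^4\eta^\rho=\rho^2p\eta=o(p).\tag{20}$$

**Step 1: the prior.** Independently of $\mu$ and the $\xi_j$, draw a uniform orthonormal pair $(\omega,\nu)$ and an independent symmetric sign $\zeta$. Define
$$\Pi=I-\omega\omega^\top-\nu\nu^\top,\qquad y=\frac p{p-2}\Pi g,$$
$$\bar b=\beta\sqrt{1-\eta}\,\omega+y,\qquad w=\sqrt{r^2-\|y\|^2}\,\nu,\qquad \theta=\mu-\bar b-\zeta w.$$
For $p\ge4$ we have $\|y\|\le r/2$. By orthogonality, $\|\theta-\mu\|^2=\|\bar b\|^2+\|w\|^2=\beta^2$.

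For $s\ge\sqrt\eta$, let
$$\chi(s)=\min\Big\{1/\rho,\ \sqrt{(1-\eta)(s^2-\eta)}-(1-\eta)\Big\}.$$
Use (10) for $s\ge S$, and set
$$m(s)=\begin{cases}\theta,&s<\sqrt\eta\quad\text{(low levels)},\\ \mu+\beta'\chi(s)\omega,&\sqrt\eta\le s<S\quad\text{(near levels)}.\end{cases}$$
At near levels,
$$\|b(s)\|^2=\beta^2\Big[(1+\chi)^2+\frac{\eta\chi^2}{1-\eta}\Big]\le\beta^2s^2,\tag{21}$$
with equality when $\chi<1/\rho$. Thus (4) holds at every level.

**Step 2: the vector fields.** Besides moving $\mu$ and the $\xi_j$, let $v_k$ act by
$$v_k\omega=\frac{-(\beta^2/\beta')\Pi e_k+\omega_k\Pi g}{p-2},\qquad v_k\nu=\frac{\nu_k\Pi g}{p-2}.$$
Given $\nu$, the vector $\omega$ is uniform on a unit sphere of dimension $p-2$, whose tangent projection is $\Pi$. On that sphere, for a constant vector $a$,
$$\operatorname{div}(\Pi a)=-(p-2)\,\omega^\top a,\qquad \operatorname{div}(\omega_k\Pi a)=(\Pi a)_k-(p-2)\,\omega_k\,\omega^\top a.$$
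The same formulas hold for $\nu$ given $\omega$. Hence
$$G_0=\nabla\log\pi+g+\frac{\beta^2}{\beta'}\omega+\frac{2\Pi g}{p-2}-\omega\omega^\top g-\nu\nu^\top g=\nabla\log\pi+\bar b.\tag{22}$$

**Step 3: near levels.** Here
$$Dm(s)=I-\frac{\rho p\chi}{p-2}\Pi+\frac{\beta'\chi}{p-2}\Pi g\,\omega^\top.$$
The last matrix is Frobenius-orthogonal to the first two, because $\Pi\omega=0$. Therefore
$$\|Dm(s)\|_F^2=p(1-\rho\chi)^2+\chi^2\Big[\frac{2\rho^2p}{p-2}+\frac{\beta'^2\|\Pi g\|^2}{(p-2)^2}\Big]\le p(1-\rho\chi)^2+K\chi^2.$$

On $[-1,1/\rho]$, the function $(1+\chi)^{2\rho}(1-\rho\chi)^2$ attains its maximum 1 only at $\chi=0$, where its second derivative is negative. It is thus at most $1-2c\chi^2$.

Replacing $(1+\chi)^2$ by the bracket in (21) changes this function by $o(1)\chi^2$, uniformly in $\chi$. This follows from the mean value theorem near $\chi=0$, and from uniform continuity elsewhere. So $s^{2\rho}(1-\rho\chi)^2\le1-c\chi^2$ when $\chi<1/\rho$. The same bound holds when $\chi=1/\rho$, since the left side is then zero. By (20), for large $p$,
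$$s^{2\rho}\|Dm(s)\|_F^2\le p-(cp-KS^{2\rho})\chi^2\le p\tag{23}$$
at every near level and for almost every value of the parameters.

**Step 4: low and remote levels.** From (9) and the definition of the fields,
$$\|Dg\|_F\le K\sqrt p,\qquad \|D\omega\|_F+\|D\nu\|_F\le K.$$
Since $\|g\|\le K\sqrt p$, the product rule gives $\|Dy\|_F\le K\sqrt p$. Since $\|y\|\le r/2$, we also have $\|Dw\|_F\le\|Dy\|_F+r\|D\nu\|_F$. Hence $\|D\theta\|_F^2\le Kp$.

Let $\varphi$ be the fraction of runs at low or remote levels, and let $Z_{\rm low}$ be the part of $Z$ from low levels. Then
$$E\|Z_{\rm low}\|^2\le Kp\eta^\rho E\varphi.\tag{24}$$
Changing $\xi_j$ changes $m$ only on $[S_j,S_{j+1})$ and at low levels. At the latter it changes $m$ by at most $2\beta\le2a_j$. Lemma 2 therefore applies. With (20), (23) and (24), it gives
$$E\|Z\|^2\le p(1-E\varphi)+o(p)E\varphi.\tag{25}$$

**Step 5: the sign.** Let $x$ collect all parameters except $\zeta$, and put $T=E[\zeta\mid x,\mathcal D]$. Flipping $\zeta$ changes $m$ only at low levels, by a vector of norm $2\|w\|\le2r$. As $\operatorname{artanh}T$ is half the log-likelihood ratio, (8) gives
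$$ET^2\le E[T\operatorname{artanh}T]=E[\zeta\operatorname{artanh}T]\le r^2\eta^\rho E\varphi.\tag{26}$$

Take $G=G_0+Z+(\zeta-T)w$, so that $E[G\mid\mathcal D]=0$. By (22) and independence,
$$-E[\theta^\top G]=p+E\|\bar b\|^2+E[(1-T^2)\|w\|^2],$$
$$E\|G\|^2=J+E\|\bar b\|^2+E\|Z\|^2+E[(1-T^2)\|w\|^2]+2E[(\zeta-T)w^\top Z].$$
The vector $Z-Z_{\rm low}$ is a function of $(x,\mathcal D)$, and $E[Z_{\rm low}\mid x,\zeta]=0$. The last term therefore equals $-2E[Tw^\top Z_{\rm low}]$, which is at most $r^2ET^2+E\|Z_{\rm low}\|^2$.

Substitute these expressions into (13) and use $\|\bar b\|^2+\|w\|^2=\beta^2$:
$$E\|\hat\theta-\theta\|^2\ge2p+\beta^2-J-E\|Z\|^2-E\|Z_{\rm low}\|^2-2r^2ET^2.$$
By (20) and (24)–(26), this is at least
$$p(1+\rho)-J+(p-o(p))E\varphi,$$
where the $o(p)$ term depends only on $p$ and $\rho$. For $p\ge p_0(\rho)$, the last term is nonnegative, whatever the budget and the procedure. Letting $J\to0$ proves the lower bound $p(1+\rho)$, and the sample average at level 1 attains it. ∎
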